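# The Signal-to-Noise Limit of Data-Driven Robust Invariance Under the Best Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust positively invariant (RPI) sets can be computed from offline data under a declared signal-to-noise ratio (SNR) bound $W_0W_0^T\preceq\gamma_wX_1X_1^T$. This paper asks how large $\gamma_w$ can be if the experiment is chosen as well as possible and inputs are unconstrained. For a controllable plant with controllability index $\kappa$, some noise-free record started at rest certifies an RPI set if and only if $\gamma_w<4\sin^2\frac{\pi}{4\kappa+2}$, whatever the eigenvalues. The limit holds for arbitrary bounded sets and nonlinear feedback, and ellipsoids with linear feedback reach every level below it. An exact extension covers free initial states, contraction rates, and noisy records with a given controllable least-squares model and residual level. Against worst-case noise, the limit for plant-dependent experiments is determined within an absolute factor. For the estimation-error set of a single-output plant that is not Schur stable, and noise-free records, we give spectral bounds that are exact when one of the two declared noise levels is zero and resets are allowed.

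## I. Introduction

An RPI set confines the state of a disturbed system for all time, which makes it the basic certificate in constrained and tube-based control [2], [3]. When the plant is unknown, the set must be invariant for every plant that could have produced the data. Wang and Angeli [4] compute such sets from explicit descriptions of these plants. Ning [1] obtains state and estimation-error sets from semidefinite programs (SDPs), using relative noise bounds of the kind introduced by De Persis and Tesi [5].

For a given record, quadratic stabilizability can be decided by necessary and sufficient matrix inequalities [6], [7]. When such a test fails, however, it does not say whether another experiment, a nonellipsoidal set, or a nonlinear controller would succeed.

Recent work on experiment design improves the data online [8], [9]. Closest to the present paper, Peregudin and Dinh find exact noise limits for bounded experiments on scalar plants, with modal upper bounds in higher dimensions [10], and compare short experiments with the best possible ones [11]. Tsiamis et al. [12] show that stabilization can require a number of samples exponential in the controllability index. The limits in [10]–[12] measure noise in absolute terms. To our knowledge, no exact limit over all experiments is known for general multivariable plants.

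The relative bound in [1] permits an exact answer for two reasons. It is unchanged by coordinate changes and preliminary feedback. Moreover, the matrix $X_1$ that sets the noise budget is a time shift of the matrix $X_0$ that provides the excitation. The contributions are as follows.

- We bound the admissible $\gamma_w$ for every full-rank record with residual level below one, every bounded set, and every feedback law (Theorem 1). The bound is given by the smallest singular value of a Jordan block.
- We show that the bound is exact for every controllable plant and every number of free initial states (Theorem 2). A plant-dependent experiment achieves the same order against all admissible noise (Proposition 2). By comparison, the gain design in [1] needs an exponentially smaller $\gamma_w$ on noise-free records.
- For observable single-output plants that are not Schur stable, and noise-free records, we show that the estimation-error set is limited by the product of the unstable eigenvalues (Theorem 3).

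Related ideas appear in other settings. The finite shift is extremal in the numerical-radius inequality of [15], and our trigonometric constant is that of a discrete Wirtinger inequality [16]. The product of unstable eigenvalues is the classical threshold in quantized control [13], [14].

*Notation:* $|\cdot|$ and $\|\cdot\|$ are the Euclidean and spectral norms, $\sigma_{\min}$ is the smallest singular value, and $\dagger$ denotes the pseudoinverse. $J_\ell$ is the $\ell\times\ell$ matrix with ones on the superdiagonal and zeros elsewhere. We write $\mathcal C_\ell=[B\ AB\ \cdots\ A^{\ell-1}B]$, with $\operatorname{rank}\mathcal C_0=0$. The Mahler measure of a square matrix is $M(F)=\prod_i\max\{1,|\lambda_i(F)|\}$.

## II. Preliminaries and Problem Formulation

### A. System Description

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The disturbances lie in nondegenerate centered ellipsoids $\mathcal W$ and $\mathcal V$. States and inputs are unconstrained.

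A *record* consists of finitely many finite runs of (1). Their states, successor states, inputs, outputs, and noises form the columns of $X_0,X_1,U_0,Y_0,W_0,V_0$. It is an *$r$-record* if the initial states of its runs span a space of dimension at most $r$. Thus $r=0$ means starting at rest, and a single trajectory, as used in [1], is a $1$-record.

**Assumption 1.** The matrix $D=[X_0^T\ U_0^T]^T$ of every record has full row rank.

**Assumption 2.** The designer knows only that the offline noise satisfies
$$W_0W_0^T\preceq\gamma_wX_1X_1^T,\qquad V_0V_0^T\preceq\gamma_vY_0Y_0^T,\tag{2}$$
for declared levels $\gamma_w,\gamma_v\ge0$.

A plant is *consistent* if it reproduces the record with some noise satisfying (2). Put
$$G=DD^T,\quad G_0=X_0X_0^T,\quad G_1=X_1X_1^T.$$
Let $\hat\Theta=[\hat A\ \hat B]=X_1D^\dagger$ be the least-squares model and $R=X_1-\hat\Theta D$ its residual. Since $RD^T=0$, the pair $\tilde\Theta=[\tilde A\ \tilde B]$ is consistent exactly when
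$$(\tilde\Theta-\hat\Theta)G(\tilde\Theta-\hat\Theta)^T\preceq\gamma_wG_1-RR^T.\tag{3}$$

The record has *residual level* $\gamma_0$ if $RR^T\preceq\gamma_0G_1$. Because $RR^T\preceq W_0W_0^T$, any level satisfied by the actual noise is a residual level. A noise-free record has $\gamma_0=0$, but the designer must still allow for (2).

**Definition 1.** Let $0<\rho\le1$. A record *certifies a $\rho$-RPI set* if there is a nonempty bounded set $\mathcal S_x$ such that every $x\in\mathcal S_x$ has an input $u$ with
$$\tilde Ax+\tilde Bu+w\in\rho\mathcal S_x$$
for all consistent pairs and all $w\in\mathcal W$. For $\rho=1$ we say RPI set.

**Definition 2.** A record *certifies an estimation-error RPI set* if there are a gain $L$ and a nonempty bounded set $\mathcal S_e$ such that
$$(\tilde A-L\tilde C)e+w-Lv\in\mathcal S_e$$
for all consistent plants, $e\in\mathcal S_e$, $w\in\mathcal W$, and $v\in\mathcal V$.

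The sets computed in [1] satisfy these definitions, since the proofs there use only (2) about the offline noise. The definitions ask for one set that serves all consistent plants. They do not cover schemes that discard plants by learning online.

### B. Problem Formulation

**Problem 1.** Given $(A,B)$ and $r$, find the levels $\gamma_w$ at which some $r$-record certifies a $\rho$-RPI set.

**Problem 2.** Given $(A,B,C)$, find the levels $(\gamma_w,\gamma_v)$ at which some noise-free record certifies an estimation-error RPI set.

The answer to Problem 1 uses the integer
$$\ell_r(A,B)=\min\{\ell\ge0:\ \operatorname{rank}\mathcal C_\ell+r(\ell+1)\ge n\},\tag{4}$$
with $\min\emptyset=\infty$, and the function
$$\Gamma_\ell(\gamma_0,\rho)=\gamma_0+\sigma_{\min}^2\big(\rho I-\sqrt{1-\gamma_0}\,J_\ell\big),\qquad\Gamma_0=\infty.\tag{5}$$
For a controllable pair, $\ell_0$ is the controllability index, and $\ell_r=\lfloor n/(r+1)\rfloor$ if there is one input. Every pair satisfies $\ell_r\ge\lceil(n-r)/(m+r)\rceil$.

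### C. Mathematical Preliminaries

Let $\mathcal F_1\supseteq\dots\supseteq\mathcal F_\ell\ne\{0\}$ be subspaces of a Euclidean space, with orthogonal projections $P_j$. We say that $y$ *dominates* $b\in\mathbb R^\ell$ if $|P_jy|^2\ge\sum_{k\ge j}b_k^2$ for all $j$. The next proof adapts the standard argument that Markov kernels contract the Hellinger distance.

**Lemma 1.** If $y$ dominates $b$, then for every $c\in\mathbb R^\ell$ there is $d$ with $|d|\le|c-b|$ such that $y+d$ dominates $c$.

*Proof.* Put $P_{\ell+1}=0$, $y_i=(P_i-P_{i+1})y$, and $m_i=|y_i|^2$. For $k=\ell,\dots,1$, distribute the mass $b_k^2$ over the unused parts of the capacities $m_i$, $i\ge k$. Domination guarantees that enough capacity remains. This gives weights $\pi_{ki}\ge0$, vanishing for $i<k$, with
$$\sum_i\pi_{ki}=1,\qquad s_i:=m_i-\sum_k\pi_{ki}b_k^2\ge0.$$
When $b_k=0$, take $\pi_{k\ell}=1$.

Define $m_i'=s_i+\sum_k\pi_{ki}c_k^2$. If $i<\ell$ and $m_i=0$, then $m_i'=0$. Rescale each nonzero $y_i$ to squared length $m_i'$. If $y_\ell=0$, replace it by any vector of squared length $m_\ell'$ in $\mathcal F_\ell$. Let $d$ be the total change.

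Since $\sum_{i\ge j}m_i'\ge\sum_{k\ge j}c_k^2$, the vector $y+d$ dominates $c$. The reverse triangle inequality gives
$$|d|^2=\sum_i\big(\sqrt{m_i'}-\sqrt{m_i}\big)^2\le\sum_{i,k}\pi_{ki}(c_k-b_k)^2=|c-b|^2.\qquad\blacksquare$$

**Lemma 2** (Small gain [17]). Suppose $F$ has spectral radius below $\rho$ and $\|E_2(zI-F)^{-1}E_1\|<1$ for $|z|=\rho$. Then, in one quadratic norm, all matrices $F+E_1\Delta E_2$ with $\|\Delta\|\le1$ have norm at most some $\rho'<\rho$. Hence every sufficiently large ball $\mathcal S$ of that norm satisfies $(F+E_1\Delta E_2)\mathcal S+\mathcal W\subseteq\rho\mathcal S$.

**Lemma 3** (Modified Riccati inequality, dual form of [13], [14]). Let $(F,C)$ be observable with one output, and let $0<\mu<1/M(F)$. Then some $P\succ0$ satisfies
$$F\Big(P-(1-\mu^2)\frac{PC^TCP}{CPC^T}\Big)F^T\prec P.$$

## III. State-Feedback Limits

### A. A Bound for Every Experiment

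We first isolate a scalar signal that starts at rest in every run and responds to the input only after a delay. A consistent plant can then amplify this signal before any controller can react.

**Theorem 1.** Consider an $r$-record with residual level $\gamma_0\in[0,1)$, and an integer $1\le\ell\le\ell_r(\hat A,\hat B)$. If the record certifies a $\rho$-RPI set, then $\gamma_w<\Gamma_\ell(\gamma_0,\rho)$.

*Proof.* Put $a=\sqrt{1-\gamma_0}$ and $\sigma=\sigma_{\min}(\rho I-aJ_\ell)$. Suppose that $\gamma_w\ge\gamma_0+\sigma^2$.

*Step 1: a delay line in the data.* By (4), $\operatorname{rank}\mathcal C_{\ell-1}(\hat A,\hat B)+r\ell<n$. Hence some $q_1\ne0$ is orthogonal to the columns of $\mathcal C_{\ell-1}(\hat A,\hat B)$ and to $\hat A^jx^{\rm in}$ for every initial state $x^{\rm in}$ and $0\le j<\ell$. Set
$$q_{j+1}=\hat A^Tq_j,\qquad\mathcal Q_j=\operatorname{span}\{q_j,\dots,q_\ell\}.$$
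Then $q_1,\dots,q_\ell$ annihilate the initial states, and $q_1,\dots,q_{\ell-1}$ annihilate $\hat B$.

The matrix $G_1-G_0$ is the sum of the outer products of the final states minus those of the initial states. Therefore
$$q^TG_1q\ge q^TG_0q\qquad(q\in\mathcal Q_1).\tag{6}$$
For $q\in\operatorname{span}\{q_1,\dots,q_{\ell-1}\}$, it follows that
$$q^T\hat AG_0\hat A^Tq=q^T\hat\Theta G\hat\Theta^Tq=q^T(G_1-RR^T)q\ge a^2q^TG_0q.\tag{7}$$
In particular, $q_\ell\ne0$.

Let the columns of $Q$ be a basis of $\mathcal Q_1$ with $Q^TG_0Q=I$. We use domination with respect to $\mathcal F_j=\{f:Qf\in\mathcal Q_j\}$. Then $P_1=I$ and
$$|P_jQ^Tx|=\max\{q^Tx:\ q\in\mathcal Q_j,\ q^TG_0q\le1\}.$$
Let $j<\ell$, and take $p\in\mathcal Q_{j+1}$ with $p^TG_0p\le1$. Write $p=\hat A^Tq$ with $q\in\operatorname{span}\{q_j,\dots,q_{\ell-1}\}$. Then $q^T(\hat Ax+\hat Bu)=p^Tx$, and $q^TG_0q\le a^{-2}$ by (7). Maximizing over $p$ gives, for every $x$ and $u$,
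$$|P_jQ^T(\hat Ax+\hat Bu)|\ge a\,|P_{j+1}Q^Tx|.\tag{8}$$

*Step 2: an amplifying plant.* Choose a unit vector $c$ with $|(\rho I-aJ_\ell)c|=\sigma$, and define
$$\phi(x)=\max\{\tau\ge0:\ Q^Tx\text{ dominates }\tau c\}.$$
This function is positively homogeneous, satisfies $\phi(x)\le|Q^Tx|$, and is positive whenever $q_\ell^Tx\ne0$. We claim that for every $(x,u)$ some consistent pair satisfies
$$\phi(\tilde Ax+\tilde Bu)\ge\rho\,\phi(x).\tag{9}$$

If $\phi(x)=0$, take $(\hat A,\hat B)$. Otherwise put $\tau=\phi(x)$ and $\xi=Q^Tx$. By (8), $Q^T(\hat Ax+\hat Bu)$ dominates $\tau aJ_\ell c$. Lemma 1 supplies $d$ with $|d|\le\tau\sigma\le\sigma|\xi|$ such that $Q^T(\hat Ax+\hat Bu)+d$ dominates $\tau\rho c$.

By (6), $\Xi=Q^TG_1Q\succeq I$. The matrix
$$E=|\xi|^{-2}\,G_1Q\,\Xi^{-1}d\,\xi^TQ^T$$
satisfies $Q^TEx=d$ and
$$EG_0E^T\preceq\sigma^2G_1Q\Xi^{-2}Q^TG_1\preceq\sigma^2G_1Q\Xi^{-1}Q^TG_1\preceq\sigma^2G_1\preceq\gamma_wG_1-RR^T.$$
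Thus $(\hat A+E,\hat B)$ is consistent by (3), and it satisfies (9).

*Step 3: contradiction.* Let $\mathcal S_x$ be a $\rho$-RPI set. It is bounded and has interior points, so $\phi^*=\sup_{\mathcal S_x}\phi$ is finite and positive. Choose $\varepsilon>0$ with $\varepsilon\rho\mathcal S_x\subseteq\mathcal W$.

For $x\in\mathcal S_x$, take its input $u$ and a pair satisfying (9). Then $y=\tilde Ax+\tilde Bu$ lies in $\rho\mathcal S_x$. Using the disturbance $w=\varepsilon y$ shows that $(1+\varepsilon)y$ does too. Hence $\rho\phi^*\ge(1+\varepsilon)\rho\phi(x)$ for all $x\in\mathcal S_x$, which is impossible. $\blacksquare$

Only $\hat A$ was perturbed, so fixing the input matrix at $\hat B$ would not relax the bound.

### B. Design of the Experiment

The transformations $(x,u)\mapsto(T_1x,Fx+T_2u)$, with $T_1,T_2$ invertible, generate the *feedback class* of a pair. They map $r$-records to $r$-records and preserve residual levels, consistency, ellipsoids, and linear feedback. We may therefore design the experiment for any member of the class.

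A *chain* of length $k$ and gain $a$ is a subsystem $x_j^+=ax_{j+1}$, $1\le j<k$. It is *driven* if $x_k^+=au_i$. It is *free* if $x_k^+=0$, and then $x_k$ is its *head*. The following is a special case of the degenerations of matrix pencils in [19], for which we give a direct proof.

**Proposition 1.** Let $(A,B)$ be controllable, $\ell=\ell_r(A,B)$, and $a>0$. The closure of its feedback class contains a direct sum $(A_*,B_*)$ of chains of gain $a$: one driven chain of length at most $\ell$ per input, possibly empty, and at most $r$ free chains of length at most $\ell+1$.

*Proof.* By Brunovský's theorem [18], the class contains a direct sum of driven unit-gain chains of lengths $\kappa_i\ge0$. Since $\operatorname{rank}\mathcal C_\ell=\sum_i\min\{\kappa_i,\ell\}$, definition (4) gives
$$\sum_i\max\{\kappa_i-\ell,0\}\le r(\ell+1).\tag{10}$$

Replace each chain with $\kappa_i>\ell$ by a driven chain of length $\ell$ followed by
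$$z_i^+=\Lambda_iz_i+\varepsilon\mathbf 1x_1,\qquad z_i\in\mathbb R^{\kappa_i-\ell}.$$
Here $\mathbf 1$ is the all-ones vector, and $x_1$ is the first coordinate of that chain, or $u_i$ if $\ell=0$. Choose $\Lambda=\operatorname{diag}(\Lambda_i)$ diagonal with distinct entries. For $\varepsilon\ne0$, the controllability matrix of each cascade consists of a permutation block and an invertible Vandermonde block. The replacement therefore stays in the feedback class.

Letting $\varepsilon\to0$ splits off the autonomous block $\Lambda$. This block is similar to $\Lambda+N$ for every strictly upper triangular $N$. The closure of the class is closed and invariant under similarity, so letting $\Lambda\to0$ replaces the block by $N$. By (10), we can take $N$ to be a direct sum of at most $r$ blocks $J_k$ with $k\le\ell+1$. A diagonal scaling sets all gains to $a$. $\blacksquare$

**Theorem 2.** Let $(A,B)$ be controllable, $\ell=\ell_r(A,B)$, $0\le\gamma_0<1$, and $\gamma_w\ge\gamma_0$. Some $r$-record of (1) with least-squares model $(A,B)$ and residual level $\gamma_0$ certifies a $\rho$-RPI set if and only if
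$$\gamma_w<\gamma_0+\sigma_{\min}^2\big(\rho I-\sqrt{1-\gamma_0}\,J_\ell\big),\tag{11}$$
with no restriction when $\ell=0$. In that case, an ellipsoid, a linear feedback, and at most $\max\{r,1\}$ runs suffice. For $\gamma_0=0$ the record is noise-free.

*Proof.* Necessity is Theorem 1. For sufficiency, set $g=0$ if $\gamma_0=0$. Otherwise choose $g\in(0,\gamma_0)$ with $\gamma_w<\Gamma_\ell(g,\rho)$. Apply Proposition 1 with $a=\sqrt{1-g}$. The matrix
$$H=a^{-2}(A_*A_*^T+B_*B_*^T)$$
is the projection onto the coordinates that are not heads.

Replace $(A,B)$ by a member of its class close to $(A_*,B_*)$, so that $A/a$ is Schur stable. Let $\Sigma$ solve
$$\Sigma=S+I-H,\qquad S=a^{-2}(A\Sigma A^T+BB^T).\tag{12}$$
Controllability gives $\Sigma\succ0$ and $S\succ0$. Equation (12) implies
$$\Sigma=A\Sigma A^T+BB^T+gS+(I-H).$$

Record the following responses, with all other inputs and noises zero:

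1. from rest, the response to a unit pulse in each input;
2. from rest, the response to a noise pulse equal to each column of $(gS)^{1/2}$;
3. the free response from the unit vector of each head.

If these responses were recorded forever, we would have
$$G=\operatorname{diag}(\Sigma,I),\quad G_1=S,\quad W_0W_0^T=gS,\quad W_0D^T=0.$$
The last identity holds because noise acts only when $x=0$ and $u=0$.

Cut each response at a late time and steer it to the origin in $n$ noise-free steps. This changes $G$ and $G_1$ arbitrarily little and preserves the last two identities. Hence $\hat\Theta=[A\ B]$, $R=W_0$, and $RR^T\preceq\gamma_0G_1$. Responses starting at rest can be appended to other responses, leaving at most $\max\{r,1\}$ runs. A common scaling puts the noise pulses in $\mathcal W$ without changing the consistent plants.

By (3), every consistent $\tilde A$ equals $A+E_1\Delta E_2$ with $\|\Delta\|\le1$, where
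$$E_1=(\gamma_wG_1-RR^T)^{1/2},\qquad E_2=G^{-1/2}[I\ \ 0]^T.$$
As $(A,B)\to(A_*,B_*)$, equation (12) gives $\Sigma\to I$ and $S\to H$. With sufficiently late cuts, $\|E_2(zI-A)^{-1}E_1\|$ therefore tends, uniformly on $|z|=\rho$, to
$$\sqrt{\gamma_w-g}\;\|(zI-A_*)^{-1}H\|.\tag{13}$$

If $\ell=0$, then $H=0$. Otherwise $\operatorname{im}H$ is invariant under $A_*$, which acts there as a direct sum of blocks $aJ_k$ with $k\le\ell$. The entrywise modulus of $(zI-aJ_k)^{-1}$ is a submatrix of $(\rho I-aJ_\ell)^{-1}$. Thus (13) is at most
$$\sqrt{\gamma_w-g}\,\big/\,\sigma_{\min}(\rho I-aJ_\ell)<1.$$
Since $A_*$ is nilpotent, Lemma 2 applies near the limit and gives an ellipsoidal $\rho$-RPI set with $u=0$. In the original coordinates this input is a linear state feedback. $\blacksquare$

**Corollary 1.**

(a) Let $(A,B)$ be controllable and $\ell=\ell_r(A,B)\ge1$. Some noise-free $r$-record certifies an RPI set if and only if
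$$\gamma_w<4\sin^2\frac{\pi}{4\ell+2}.\tag{14}$$

(b) Let $r<n$, $\ell=\lceil(n-r)/(m+r)\rceil$, and $\gamma_w<2$. Suppose that the actual noise in an $r$-record satisfies $W_0W_0^T\preceq\frac12\gamma_wG_1$. If the record certifies an RPI set, then $\gamma_w<2\sin^2\frac{\pi}{\ell+1}$.

*Proof.* (a) The matrix $(I-J_\ell)^T(I-J_\ell)$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. For $\theta=\pi/(4\ell+2)$, the vector with entries $\cos((2j-1)\theta)$ is an eigenvector with eigenvalue $4\sin^2\theta$. The vector is positive, so this eigenvalue is the smallest.

(b) Put $a^2=1-\gamma_0$. Since $J_\ell^TJ_\ell\preceq I$ and $\lambda_{\max}(J_\ell+J_\ell^T)=2\cos\frac\pi{\ell+1}$,
$$\Gamma_\ell(\gamma_0,1)\le2-2a\cos\frac\pi{\ell+1}.$$
Take $\gamma_0=\gamma_w/2$, so that $\gamma_w=2-2a^2$. Theorem 1 gives $a>\cos\frac\pi{\ell+1}$, which is the claim. $\blacksquare$

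Part (b) shows that a safety factor of two in the declared level forces $\gamma_w=O(\ell^{-2})$, for every plant and noise realization.

**Remark 1.** For noise-free records, reaching the levels in (14) requires no prior model. A persistently exciting run from rest identifies the plant. Scaling up the designed experiment then makes the contribution of this extra run to $G$ and $G_1$ negligible, so the strict small-gain inequality survives.

**Remark 2.** The gain SDP in [1, Proposition 1] enforces
$$(\tilde A+\tilde BK)\bar H(\tilde A+\tilde BK)^T\preceq\bar P\preceq\bar H/2$$
for every consistent pair. It therefore certifies a $\rho$-RPI set for every $\rho>2^{-1/2}$. The corner entry of $(\rho I-J_\ell)^{-1}$ is $\rho^{-\ell}$. By Theorem 1, this SDP can be feasible on a noise-free $r$-record only if $\gamma_w\le2^{-\ell}$, where $\ell=\ell_r(A,B)\ge1$. No choice of experiment or multiplier removes this exponential loss relative to (14).

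### C. Worst-Case Offline Noise

Theorem 2 selects the noise realization along with the experiment. Allowing every admissible realization changes (14) by at most an absolute factor.

**Proposition 2.** Let $(A,B)$ be controllable and $\ell=\ell_r(A,B)\ge1$. If
$$\gamma_w<\frac1{16(\ell+1)^2},$$
there is a plant-dependent experiment that yields an $r$-record certifying an ellipsoidal RPI set for every noise sequence satisfying (2). If (14) fails, no experiment has this property, even with arbitrary sets.

*Proof.* The second statement follows from Corollary 1(a), since zero noise is admissible.

For the first, use the experiment of Theorem 2 with $g=0$, keeping its initial states and inputs fixed in the transformed coordinates. Let bars denote noise-free data. Let right multiplication by $Z$ delay each run by one sample, inserting a zero. Then $\|Z\|\le1$ and
$$X_1-\bar X_1=\sum_{k\ge0}A^kW_0Z^k,\qquad X_0-\bar X_0=(X_1-\bar X_1)Z.$$
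Near $(A_*,B_*)$, the bounds
$$\sum_{k\ge0}\|A^k\|\le h:=\ell+1,\qquad\|\bar X_1\|\le1,\qquad\sigma_{\min}(\bar D)\ge1$$
hold up to arbitrarily small errors. The strict inequalities below absorb these errors, uniformly in the noise.

Put $\omega=\sqrt{\gamma_w}\|X_1\|$. Then $\|W_0\|\le\omega\le\sqrt{\gamma_w}(1+h\omega)$. Since $h\sqrt{\gamma_w}<1/4$, we obtain $h\omega<1/3$ and $\sigma_{\min}(D)\ge1-h\omega>2/3$.

For a consistent pair, $(\tilde\Theta-[A\ B])D$ is the difference of two admissible noise matrices and has norm at most $2\omega$. Hence
$$h\|\tilde A-A\|\le\frac{2h\omega}{1-h\omega}<1.$$
Since $\|(zI-A)^{-1}\|\le h$ on the unit circle, Lemma 2 completes the proof. $\blacksquare$

## IV. Output-Feedback Limits

The output-feedback design of [1] requires both a state set and an estimation-error set. Theorem 1 applies to the former by setting the estimation error to zero. The latter obeys a different limit, because preliminary feedback does not preserve $A-LC$.

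We use the error dynamics of [1], as in Definition 2. They presume an observer containing the plant matrices, so the result concerns this certificate and does not by itself give an implementable observer. Define
$$t=\sqrt{\gamma_w}+\sqrt{\gamma_v},\qquad\Omega(s)=\frac{M((1+s)A)}{1+s}.$$
If $A$ is not Schur stable, then $M(A)\le\Omega(s)\le(1+s)^{n-1}M(A)$ for $s\ge0$.

**Theorem 3.** Let $(A,C)$ be observable with one output, and suppose $A$ is not Schur stable.

(a) If a noise-free record certifies an estimation-error RPI set, then $t\,\Omega(\sqrt{\gamma_w})<1$.

(b) If $t\,\Omega\big((t\sqrt{\gamma_w})^{1/2}\big)<1$, then some noise-free $n$-record certifies an ellipsoidal estimation-error RPI set.

The two conditions coincide when $\gamma_w\gamma_v=0$.

*Proof of (a).* Put $s=\sqrt{\gamma_w}$, $\beta=\min\{1,\sqrt{\gamma_v}\}$, and $\Sigma=X_0(I-U_0^\dagger U_0)X_0^T\succ0$. Then $G_1\succeq A\Sigma A^T$. If $\Delta\Sigma\Delta^T\preceq s^2\Sigma$, the pair
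$$\big(A(I+\Delta),\ B-A\Delta X_0U_0^\dagger\big)$$
is consistent, because the left side of (3) equals $A\Delta\Sigma\Delta^TA^T$. The output matrices $(1\pm\beta)C$ are also consistent.

Let $\mathcal E$ be the real spectral subspace of $A$ for the eigenvalues with $(1+s)|\lambda|\ge1$, and let $k=\dim\mathcal E\ge1$. In the inner product defined by $\Sigma^{-1}$, choose an orthonormal basis $p_1,\dots,p_k$ of $\mathcal E$ with $p_2,\dots,p_k\in\ker C$. Let $\Delta_\pm$ multiply $p_1$ by $\pm s$ and its orthogonal complement by $s$. Then
$$F_\pm=A(I+\Delta_\pm)-(1\mp\beta)LC$$
are error matrices of consistent plants. They satisfy $F_\pm p_j=(1+s)Ap_j$ for $j\ge2$, and
$$\tfrac{1+\beta}2F_+p_1-\tfrac{1-\beta}2F_-p_1=(s+\beta)Ap_1.$$
The gain $L$ has cancelled. Consequently, the operator
$$\Psi=\tfrac{1+\beta}2\wedge^kF_+-\tfrac{1-\beta}2\wedge^kF_-$$
on the $k$th exterior power has the eigenvector $p_1\wedge\dots\wedge p_k$. Its eigenvalue has modulus
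$$(s+\beta)(1+s)^{k-1}\big|\det(A|_{\mathcal E})\big|=(s+\beta)\Omega(s).$$

The closed convex hull $\mathcal B$ of $\mathcal S_e-\mathcal S_e$ is a symmetric convex body with $F_\pm\mathcal B+2\mathcal W\subseteq\mathcal B$. Both $F_\pm$ are therefore strict contractions in the norm of $\mathcal B$. Now $\Psi^j$ is a combination of exterior powers of products of $j$ such matrices, with coefficients whose moduli sum to one. Hence $\Psi^j\to0$ and $(s+\beta)\Omega(s)<1$. Since $\Omega(s)\ge1$, this forces $\beta<1$, so $s+\beta=t$.

*Proof of (b).* By continuity we may increase both levels slightly and assume them positive. Put $s=(t\sqrt{\gamma_w})^{1/2}$. Apply Lemma 3 with $F=(1+s)A$ and $\mu=t/(1+s)$, and set
$$\Pi=\frac{PC^TC}{CPC^T},\quad\bar\Pi=I-\Pi,\quad L=\frac{APC^T}{CPC^T},\quad T=A\big(t\Pi+(1+s)\bar\Pi\big).$$
The lemma gives $TPT^T\prec P$. Thus $T$ is a strict contraction in the norm $|e|_P^2=e^TP^{-1}e$, for which $\Pi$ is an orthogonal projection. Define $\Sigma\succ0$ by
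$$e^T\Sigma^{-1}e=|e|_\Sigma^2:=|\Pi e|_P^2+\tfrac s{1+s}|\bar\Pi e|_P^2.$$

Record one zero-input step from each column of $\Sigma^{1/2}$, and one step from rest for each input, with amplitude $\varepsilon$. Then
$$G=\operatorname{diag}(\Sigma,\varepsilon^2I),\quad G_1=A\Sigma A^T+\varepsilon^2BB^T,\quad Y_0Y_0^T=C\Sigma C^T.$$
Every consistent plant therefore has the form
$$\tilde A=A+\sqrt{\gamma_w}\,[A\Sigma^{1/2}\ \ \varepsilon B]\Delta\Sigma^{-1/2},\qquad\tilde C=C+\sqrt{\gamma_v}\,C\Sigma^{1/2}\Delta'\Sigma^{-1/2},$$
with $\|\Delta\|,\|\Delta'\|\le1$. Since $LC=A\Pi$, we obtain
$$(\tilde A-L\tilde C)e=Tf+O(\varepsilon|e|),\qquad f=\frac{\Pi(d-d')}t+\frac{\bar\Pi(e+d)}{1+s},$$
where $|d|_\Sigma^2\le\gamma_w|e|_\Sigma^2$ and $|d'|_\Sigma^2\le\gamma_v|e|_\Sigma^2$. The remainder is uniform over consistent plants. By convexity and $s^2=t\sqrt{\gamma_w}$,
$$\begin{aligned}|f|_P^2&\le\frac{|\Pi d|_P^2}{t\sqrt{\gamma_w}}+\frac{|\Pi d'|_P^2}{t\sqrt{\gamma_v}}+\frac{|\bar\Pi e|_P^2}{1+s}+\frac{|\bar\Pi d|_P^2}{s(1+s)}\\&\le\frac{|d|_\Sigma^2}{t\sqrt{\gamma_w}}+\frac{|d'|_\Sigma^2}{t\sqrt{\gamma_v}}+\frac{|\bar\Pi e|_P^2}{1+s}\\&\le|e|_\Sigma^2+\frac{|\bar\Pi e|_P^2}{1+s}=|e|_P^2.\end{aligned}$$
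For small $\varepsilon$, all consistent error matrices are thus uniform strict contractions in $|\cdot|_P$. A sufficiently large ball of this norm is the required set. $\blacksquare$

## V. Examples

The following values are evaluations of the formulas above.

### A. Case Study I: State Feedback

Table I applies to every controllable single-input plant of order $20$, stable or unstable. With $r=20$, every level can be certified from a noise-free record.

**Table I.** Bounds on $\gamma_w$ for $n=20$ and $m=1$.

| $r$ | $\ell_r$ | Exact limit (14), noise-free records | Upper bound for [1, Proposition 1], noise-free records | Guarantee against all admissible noise |
|---|---|---|---|---|
| 0 | 20 | $5.87\times10^{-3}$ | $9.54\times10^{-7}$ | $1.41\times10^{-4}$ |
| 1 | 10 | $2.23\times10^{-2}$ | $9.77\times10^{-4}$ | $5.16\times10^{-4}$ |
| 3 | 5 | $8.10\times10^{-2}$ | $3.13\times10^{-2}$ | $1.73\times10^{-3}$ |
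| 10 | 1 | $1$ | $0.5$ | $1.56\times10^{-2}$ |

### B. Case Study II: Output Feedback

Consider a controllable and observable single-input, single-output plant of order $10$ whose eigenvalues all have modulus $2$. Take noise-free records and $\gamma_v=0$.

A run from rest can certify a state-feedback RPI set up to $\gamma_w\approx2.23\times10^{-2}$, and ten free initial states remove the limit. By Theorem 3, some record certifies an estimation-error set exactly when
$$2^{10}\sqrt{\gamma_w}\,(1+\sqrt{\gamma_w})^9<1,$$
that is, below $\gamma_w\approx9.37\times10^{-7}$. No number of resets improves this value.

## VI. Conclusion

Under the relative noise bound (2), the best record of a controllable plant tolerates exactly the level (11). The plant enters only through one integer, determined by its controllability indices and the number of free initial states. Nonellipsoidal sets and nonlinear feedback cannot raise this level. For single-output plants that are not Schur stable, the estimation-error set obeys a separate spectral limit on noise-free records.

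Three questions remain open: the exact constant under worst-case offline noise, whether the same order can be reached against such noise without knowing the plant, and the exact observer limit with several outputs or two positive noise levels.
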